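# A Short Convergence Proof for Identification with a Vanishing Fraction of Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai's robust estimator discards $k(n)$ of $n$ measurements so as to minimize the largest remaining residual. His convergence theorem allows $k(n)$ to grow linearly, and we show that it is false in that generality. We give a short proof of almost sure convergence when $k(n)=o(n)$. The other hypotheses are unchanged: deterministic persistently exciting regressors, bounded i.i.d. noise passed through an FIR filter, and at most $k(n)$ arbitrary outliers. No weaker condition on $k(n)$ alone suffices. The proof uses a maximal determinant and the strong law of large numbers.

**Key words:** System identification, Outliers, Membership set, Auerbach basis

## 1. Introduction

A minimax fit can be ruined by one bad measurement. A natural remedy is to let the fit ignore $k(n)$ of the $n$ measurements, chosen to make the largest remaining residual as small as possible. In statistics this is the least quantile of squares estimator [8]. Bai, Cho, Tempo and Ye [4] developed optimization with few violated constraints for bounded error identification, and Bai [2] applied it to colored noise. The main result of [2], Theorem 5.1, asserts convergence with probability one under persistent excitation, provided that

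$$2k(n)(l+1)\le \xi n\quad\text{for some }\xi<1\text{ and all large }n. \tag{1.1}$$

Here $l$ is the larger of the excitation window length and the noise filter length.

Results of this kind rest on the shrinking of the membership set, the set of parameters compatible with the noise bound. Without outliers, this was studied by Bai, Cho and Tempo [3] and, in closed loop, by Lu, Cannon and Koksal-Rivet [7]. Excluding one fixed wrong parameter is easy. The difficulty is to exclude all of them at once. Li et al. [6] and Xu and Li [9] do so with a net on the unit sphere, stopping times and a union bound. They obtain rates and allow feedback, but assume bounded regressors and independent noise. For i.i.d. designs, Yi and Neykov [10] combine the constraints at which the noise is nearly extreme, and use a covering argument to place a ball inside the convex hull of the signed regressors. Discarding adds a second difficulty, because the discarded set depends on the noise. The proof in [2] multiplies probabilities as though both this set and the estimate had been fixed in advance.

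That step cannot be repaired: **Theorem 5.1 of [2] is false as printed.** We prove it with (1.1) replaced by $k(n)=o(n)$ and with no other change. In particular, the regressors may be unbounded and the outliers may depend on the entire noise sequence. For every sequence $k(n)$ that is not $o(n)$ we give a system on which convergence fails. Our theorem therefore covers exactly those sequences $k(n)$ for which convergence holds throughout the model class.

The proof finds disjoint groups of measurements, each of which bounds one coordinate of the error with a fixed positive probability. A positive fraction of the groups succeed, and $o(n)$ outliers and deletions cannot touch them all. This settles both difficulties without a net, a tail estimate or an enumeration of discarded sets.

Several ingredients are borrowed. Separated time windows are used in [2]. Taking positive combinations of nearly active constraints is the method of [10], whose Example 2.5, on an orthonormal design, is closest to our calculation. Maximizing a determinant is the classical proof of Auerbach's lemma, also used for barycentric spanners [1]. We choose one vector from each of several sets, as in the colorful Steinitz theorems of [5]. No result of these papers is assumed below.

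Section 2 explains the idea in one dimension and Section 3 sets up the model. The convergence proof is in Section 4. Section 5 gives the counterexamples and shows what remains true for linear $k(n)$. Section 6 concludes.

## 2. A scalar example and problem statement

Let $y_i=\theta+v_i$ except at the outliers, where the $v_i$ are i.i.d. and $[-\epsilon,\epsilon]$ is the smallest closed interval carrying their law. Fix $\rho>0$. At any uncorrupted time,

$$v_i\le-\epsilon+\rho\quad\text{and}\quad |y_i-\hat\theta|\le\epsilon\qquad\Longrightarrow\qquad \hat\theta-\theta\le\rho .$$

Thus one measurement bounds from above every estimate that fits it within $\epsilon$. The times with $v_i\le-\epsilon+\rho$ have positive density, so one of them survives any $o(n)$ corruptions and deletions. The other endpoint gives the lower bound. If the noise is rarely near an endpoint, however, linearly many deletions can remove all such times.

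With a vector parameter, a measurement controls the error only along its own regressor. The problem is to combine a fixed number of measurements into a bound on a prescribed coordinate, with a constant that does not depend on time.

## 3. System description

The model of [2] is

$$y_i=\bar\phi_i^T\bar\theta+\sum_{j=0}^{N-1}g_j\eta_{i-j}+b_i,\qquad i=1,2,\dots$$

The regressors $\bar\phi_i\in\mathbb R^m$ are deterministic. The $\eta_i$ are i.i.d., bounded and nonconstant, and the $g_j$ are not all zero. Write $I_n=\{1,\dots,n\}$. The outliers $b_i$ are arbitrary, except that

$$B_n=\{i\in I_n: b_i\ne0\}$$

has at most $k(n)$ elements, where the integers $k(n)<n$ are given.

The filtered noise has the same law at every time. Let $[\mu-\epsilon,\mu+\epsilon]$ be the smallest closed interval carrying this law. As in [2], the midpoint $\mu$ becomes an extra parameter. With $d=m+1$, $\phi_i^T=(\bar\phi_i^T,1)$ and $\theta^T=(\bar\theta^T,\mu)$, we have

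$$y_i=\phi_i^T\theta+v_i+b_i,\qquad v_i=\sum_{j=0}^{N-1}g_j\eta_{i-j}-\mu. \tag{3.1}$$

After removing a null set, $|v_i|\le\epsilon$ for all $i$. Minimality of the interval gives, for every $\rho>0$,

$$p(\rho):=\min_{s=\pm1}\operatorname{Prob}\{sv_i\le-\epsilon+\rho\}>0. \tag{3.2}$$

This is the tightness condition of [2], which therefore holds automatically.

The estimate $\hat\theta_n$ and the discarded set $J_n$ are any pair attaining

$$\hat\epsilon_n=\min_{J\subset I_n,\ |J|=k(n)}\ \min_{\hat\theta\in\mathbb R^d}\ \max_{i\in I_n\setminus J}|y_i-\phi_i^T\hat\theta|. \tag{3.3}$$

The minimum is attained, since each $J$ gives a feasible linear program that is bounded below. For a set $S$ of times, define the membership set, centered at $\theta$, by

$$\Omega(S)=\{x\in\mathbb R^d:\ |v_i-\phi_i^Tx|\le\epsilon\ \text{ for all }i\in S\}.$$

Taking $\hat\theta=\theta$ and $J\supset B_n$ in (3.3) shows that $\hat\epsilon_n\le\epsilon$. Hence

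$$\hat\theta_n-\theta\in\Omega(S)\quad\text{for every }S\subset I_n\text{ disjoint from }B_n\cup J_n. \tag{3.4}$$

## 4. Convergence results

**ASSUMPTION 4.1** (persistent excitation). *There are $\alpha>0$ and an integer $l_0\ge1$ such that every set $W$ of $l_0$ consecutive times satisfies*

$$\frac1{l_0}\sum_{i\in W}(u^T\phi_i)^2\ge\alpha^2\|u\|^2\qquad\text{for all }u\in\mathbb R^d. \tag{4.1}$$

Assumption 5.1 of [2] consists of (4.1), (3.2) and (1.1), with $l=\max(N,l_0)$.

Call such a set $W$ a *window*. Call a family of windows *separated* if their first elements differ pairwise by at least $2l$. The noise on the window starting at $t$ depends only on $\eta_{t-N+1},\dots,\eta_{t+l_0-1}$. Separated windows therefore carry mutually independent noise vectors.

**LEMMA 4.1.** *Under Assumption 4.1, let $S$ be the union of $d$ separated windows $W_1,\dots,W_d$, let $z$ be a unit vector, and let $\rho>0$. There is an event $A$, determined by $(v_i)_{i\in S}$ and of probability at least $p(\rho)^d$, on which*

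$$z^Tx\le d\rho/\alpha\qquad\text{for all }x\in\Omega(S).$$

*Proof.* Choose $i_1\in W_1,\dots,i_d\in W_d$ to maximize $|\det(\phi_{i_1},\dots,\phi_{i_d})|$. The maximum is positive: by (4.1) the regressors of each window span $\mathbb R^d$, so linearly independent ones can be picked in succession.

Let $u_1,\dots,u_d$ be the basis dual to $\phi_{i_1},\dots,\phi_{i_d}$. Replacing the column $\phi_{i_j}$ by $\phi_i$ multiplies the determinant by $u_j^T\phi_i$. By maximality, $|u_j^T\phi_i|\le1$ for all $i\in W_j$. Then (4.1) gives $\|u_j\|\le1/\alpha$.

Choose $s_j=\pm1$ with $z^Tu_j=s_j|z^Tu_j|$, and put

$$A=\{s_jv_{i_j}\le-\epsilon+\rho\ \text{ for }j=1,\dots,d\}.$$

The indices and signs are deterministic, so $\operatorname{Prob}(A)\ge p(\rho)^d$ by independence. On $A$, every $x\in\Omega(S)$ satisfies $s_j\phi_{i_j}^Tx\le s_jv_{i_j}+\epsilon\le\rho$. Since $x=\sum_j(\phi_{i_j}^Tx)u_j$,

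$$z^Tx=\sum_{j=1}^d|z^Tu_j|\;s_j\phi_{i_j}^Tx\le d\rho/\alpha. \tag{4.2}$$

∎

**THEOREM 4.1.** *Consider the system (3.1) under Assumption 4.1, and suppose that $k(n)/n\to0$. Then, with probability one, the estimate (3.3) satisfies $\hat\theta_n\to\theta$. The exceptional null set depends neither on the outliers nor on the choice of minimizers.*

*Proof.* Fix a unit vector $z$ and $\rho>0$. Take the windows starting at $1,\,2l+1,\,4l+1,\dots$ and group them, $d$ at a time, into disjoint blocks $S_1,S_2,\dots$. The first $q=\lfloor n/(2ld)\rfloor$ blocks lie in $I_n$.

The events $A_1,A_2,\dots$ that Lemma 4.1 assigns to the blocks are independent. By the strong law for independent, uniformly bounded variables,

$$\frac1q\sum_{r\le q}\bigl(\mathbf 1_{A_r}-\operatorname{Prob}(A_r)\bigr)\to0$$

with probability one. So at least $(p(\rho)^d-o(1))q$ of the events $A_1,\dots,A_q$ occur.

The set $B_n\cup J_n$ meets at most $2k(n)=o(q)$ blocks. For all large $n$, it therefore misses some block $S_r\subset I_n$ for which $A_r$ occurs. By (3.4) and Lemma 4.1,

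$$z^T(\hat\theta_n-\theta)\le d\rho/\alpha .$$

Apply this to the countably many choices $z=\pm e_1,\dots,\pm e_d$ and $\rho=1,\frac12,\frac13,\dots$, where the $e_j$ are the coordinate vectors. ∎

**REMARK 4.1.** Under the same hypotheses, $\hat\epsilon_n\to\epsilon$ with probability one. On the surviving block, $x=\hat\theta_n-\theta$ satisfies $s_j\phi_{i_j}^Tx\le\rho-\epsilon+\hat\epsilon_n$. If $\hat\epsilon_n<\epsilon-\rho$, the identity in (4.2) gives $z^Tx<0$. This cannot hold for both $z$ and $-z$, so $\epsilon-\rho\le\hat\epsilon_n\le\epsilon$ for all large $n$.

## 5. Linearly many violated constraints

Both counterexamples use

$$m=1,\qquad \bar\phi_i=(-1)^i,\qquad \bar\theta=0,\qquad N=1,\qquad g_0=1,$$

with noise whose smallest carrying interval is $[-1,1]$. Thus $\theta=0$ and $v_i=\eta_i$. Assumption 4.1 holds with $l_0=2$ and $\alpha=1$. Hence $l=2$, and (1.1) reads $6k(n)\le\xi n$.

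The first example shows that the condition $k(n)=o(n)$ cannot be weakened.

**PROPOSITION 5.1.** *Let $k(n)<n$ be any sequence with $\limsup k(n)/n>0$. For the system above with no outliers and a suitable noise law, the following holds with probability one: for infinitely many $n$, every minimizer satisfies $\|\hat\theta_n-\theta\|\ge1/\sqrt2$.*

*Proof.* Fix $0<\delta<\limsup k(n)/n$. Let $v_i=-1$ with probability $\delta$ and $v_i=1$ otherwise. By the strong law, there are almost surely infinitely many $n$ for which at most $k(n)$ of $y_1,\dots,y_n$ equal $-1$. The vector $(0,1)^T$ fits all the other measurements exactly, so $\hat\epsilon_n=0$ for these $n$. Any retained time $i$ then has $|\phi_i^T\hat\theta_n|=|y_i|=1$, while $\|\phi_i\|=\sqrt2$. ∎

The failure is not confined to the auxiliary parameter $\mu$. In the next example the noise is symmetric, the outliers are deterministic, their number is known exactly, and $\bar\theta$ itself is estimated wrongly.

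**PROPOSITION 5.2.** *In the system above, let $v_i$ take the values $-1,0,1$ with probabilities $\frac1{12},\frac{10}{12},\frac1{12}$. Let $b_i=(-1)^i$ when $9$ divides $i$ and $b_i=0$ otherwise, and let $k(n)=\lfloor n/9\rfloor$. All hypotheses of Theorem 5.1 of [2] hold, with $\xi=2/3$. Yet with probability one, $\hat\theta_n=(\frac12,0)^T\ne\theta$ for all large $n$.*

*Proof.* Conditions (3.2) and (4.1) were checked above, $|B_n|=k(n)$, and $6k(n)\le2n/3$.

Put $w_i=(-1)^iy_i$. A candidate $(a,c)^T$ has absolute residual $|w_i-a-(-1)^ic|$ at time $i$. By the strong law, among the even times and among the odd times alike, the values of $w_i$ have these limiting frequencies:

| value | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|
| frequency | $8/108$ | $81/108$ | $18/108$ | $1/108$ |

The discarded fraction $k(n)/n$ tends to $12/108$. The candidate $(\frac12,0)^T$ has residual $\frac12$ outside a fraction $9/108+o(1)$ of the times. Hence $\hat\epsilon_n\le\frac12$ for large $n$, and the retained values of $w_i$ in each parity class lie in an interval of length one.

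Up to $o(1)$, each class therefore loses at least $9/108$ of its measurements. It loses at least $19/108$ unless both values $0$ and $1$ are retained. Since $(9+19)/2>12$, both values are retained in both classes for large $n$. As $\hat\epsilon_n\le\frac12$, the minimizer must have $a+c=a-c=\frac12$. ∎

Two positive statements remain valid for linear $k(n)$. The first says that a small discarded fraction causes only a small error. The second is the shrinking of the membership set asserted in Lemma 5.3 of [2], over the full range (1.1), when the excluded times are fixed in advance.

**PROPOSITION 5.3.** *Consider the system (3.1) under Assumption 4.1.*

1. *If $\rho>0$ and $\limsup k(n)/n<p(\rho)^d/(4ld)$, then $\limsup\|\hat\theta_n-\theta\|_\infty\le d\rho/\alpha$ with probability one.*
2. *Suppose that (1.1) holds and that $E_n\subset I_n$ are deterministic sets with $|E_n|\le2k(n)$. Then, with probability one,*
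$$\sup\{\|x\|:x\in\Omega(I_n\setminus E_n)\}\to0.$$
*In particular, $\hat\theta_n\to\theta$ almost surely on the event that $B_n\cup J_n\subset E_n$ for all large $n$.*

*Proof.* For a fixed $\rho$, the proof of Theorem 4.1 needs only $\limsup 2k(n)/q<p(\rho)^d$. This is the hypothesis of part 1.

For part 2, take $\lfloor n/l\rfloor$ disjoint intervals of length $l$ in $I_n$. By (1.1), at least $(1-\xi)n/l-1$ of them miss $E_n$. Keep every second one of these and take its first $l_0$ times. The resulting windows are separated. For large $n$ they form at least $cn$ blocks of $d$ windows each, where $c=(1-\xi)/(4ld)$.

Fix $z$ and $\rho$. The probability that none of the corresponding events of Lemma 4.1 occurs is at most $(1-p(\rho)^d)^{cn}$, which is summable in $n$. By the Borel–Cantelli lemma, almost surely $z^Tx\le d\rho/\alpha$ on $\Omega(I_n\setminus E_n)$ for all large $n$. Vary $z$ and $\rho$ as in Theorem 4.1. The last assertion follows from (3.4). ∎

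## 6. Concluding remarks

For the model of [2] under persistent excitation, a sequence $k(n)$ guarantees convergence for every system if and only if $k(n)=o(n)$. This is a statement about the whole class, and particular systems may tolerate more.

The proof of Theorem 4.1 uses the optimization problem only through (3.4). It therefore applies to any estimate that fits all but $o(n)$ of the measurements within $\epsilon$, provided there are $o(n)$ outliers. It does use that the regressors are deterministic, since the indices in Lemma 4.1 are chosen by inspecting $d$ windows together. We make no claim about the feedback systems of [6, 7, 9].
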